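# Sharp Bounds on the Fitting Error of Supervised Classification: A Phase Transition at Five Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fitting error of a classifier, introduced by Qi, is the gap between its empirical risk and the risk under its own predicted probabilities. Qi argued that it shrinks as parameters are added, but gave no rate. In this paper, we determine the best possible rate for Lipschitz losses and ReLU networks that minimize cross-entropy with $K$ classes. First, we prove that on every training set, for most parameter budgets up to $M$, the fitting error is $O(M^{-1/2})$ if $K\le4$, $O(\sqrt{(\log M)/M})$ if $K=5$, and $O(M^{-2/(K-1)})$ if $K\ge6$. Then, we construct training sets on which every near-optimal network has fitting error of at least this order, at every budget from $2K-1$ to $M$. The bounds also match in their dependence on the number of distinct inputs. Furthermore, for $K\ge7$ we prove a lower bound of order $M^{-2/(K-2)}$ in fixed input dimension. Finally, we apply the bounds to overparameterization and non-convex optimization.

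**Keywords:** deep learning, fitting error, overparameterization, calibration, lower bounds.

## 1 Introduction

A probabilistic classifier forecasts its own loss, and one would like larger networks to forecast it more accurately. Qi [1] made this the basis of a risk bound. The forecast is called the *model risk*, and its distance from the empirical risk is the *fitting error*. The expected risk is at most the sum of the model risk, the fitting error and the generalization error.

Theorem 1 of [1] bounds a normalized fitting error by $\sqrt{\mathbb E[F+G]}$. Here $F$ is a gradient term, and $G$ is argued to decrease with the number of parameters. The proof shows that $F+G$ is the squared distance between the predicted and empirical label distributions. That bound is therefore small only when the network nearly reproduces the training labels. It does not say how much fitting error a given number of parameters can remove.

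We answer this question for networks that minimize cross-entropy within a parameter budget. For $K$ classes and at most $n$ distinct training inputs, put $N=\min\{n,M^2\}$ and

$$
r_K(M,n)=\frac1{\sqrt M}\times
\begin{cases}
1,&2\le K\le4,\\
\sqrt{\log N},&K=5,\\
N^{\frac14-\frac1{K-1}},&K\ge6.
\end{cases}
\tag{1}
$$

Our results are as follows, with constants that depend on $K$.

- On every training set, the fitting error of all Lipschitz losses is $O(r_K(M,n))$ for most budgets $m\le M$. The network need not fit the labels well.
- No better bound holds, even for global minimizers. In particular, the logarithm at $K=5$ is necessary.
- Up to a factor $\log M$, a single fixed loss attains the lower bound for all $M$.
- The matching lower bound uses inputs of growing dimension. In fixed dimension and for $K\ge7$, we obtain the exponent $2/(K-2)$ in place of $2/(K-1)$.

The paper is organized as follows. Section 2 reviews earlier work, and Section 3 gives definitions and tools. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats fixed input dimension. Section 7 gives applications, and Section 8 concludes.

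## 2 Related Work

The comparison of true and self-predicted risk also appears in loss outcome indistinguishability [2]. Its supremum over Lipschitz losses is, up to constants, the multiclass smooth calibration error [3, 4]. For binary labels, this error has been related to the gain from post-processing [5] and to functional gradients [6].

The closest work is that of Błasiok, Gopalan, Hu, Kalai and Nakkiran [7]. For binary labels, they show that loss-minimizing networks pass all tests computed by networks of size $k$, to accuracy $\varepsilon$, at all but $O(k/\varepsilon^2)$ sizes. They prove a matching lower bound for juntas, but none for networks. They count nodes, whereas we count parameters as in [1].

Their argument, combined with Yarotsky's optimal approximation of Lipschitz functions [8], gives $O(\varepsilon^{-2-(K-1)/2})$ exceptional budgets in our setting. We show that the true exponent is $\max\{2,(K-1)/2\}$. Lemmas 4 and 5 below adapt their argument and the update step of [9].

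We use bit extraction [10] in the sparse form due to Siegel [11], and the VC-dimension bounds of [12, 13]. The three regimes in (1) resemble those of optimal matching [14–16], where the critical dimension is two rather than four. Our multiscale decomposition and the stopping-time construction in Lemma 8 follow ideas from that literature.

## 3 Preliminaries

Throughout, $K\ge2$ and $D=K-1$. The positive constants $c,C$ depend only on $K$ and may change from line to line.

A *training set* is an empirical distribution $q$ on $\mathbb R^d\times\{1,\dots,K\}$, that is, a finitely supported distribution with rational masses. Its conditional label distribution at $x$ is $q_x$, and $\mathbb E$ averages over its input marginal $q_X$.

A *network* is a directed acyclic graph. Hidden units apply ReLU to an affine function of their predecessors. Output units are affine and have no outgoing edges. The *size* is the number of parameters, one for each edge and one for each non-input unit. Depth and weights are unrestricted.

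For $m\ge K$, let $\mathcal F_m$ be the set of networks with $K$ outputs and size at most $m$. For a network $f$, write

$$
p_x=\operatorname{softmax}f(x),\qquad
\mathcal L(f)=-\mathbb E\langle q_x,\log p_x\rangle,\qquad
\mathcal L_m=\inf_{f\in\mathcal F_m}\mathcal L(f).
$$

The sequence $\mathcal L_m$ is nonincreasing and lies in $[0,\log K]$.

**Definition 1 (Near-optimal network).** A network $f\in\mathcal F_m$ is *$(m,\eta)$-optimal* if $\mathcal L(f)\le\mathcal L_m+\eta$.

**Definition 2 (Fitting error).** A loss $\ell(p,y)\in[0,1]$ is *admissible* if it is 1-Lipschitz in the probability vector $p$ for the norm $\|\cdot\|_1$. With $\ell(p)=(\ell(p,y))_y$, set

$$
\operatorname{fit}(\ell,f)=\big|\mathbb E\langle q_x-p_x,\ell(p_x)\rangle\big|,
\qquad
\operatorname{Fit}(f)=\sup_{\ell\text{ admissible}}\operatorname{fit}(\ell,f).
$$

The first quantity is the fitting error of [1].

Only the values of a network on finitely many inputs will matter. An affine unit can therefore be turned into a ReLU unit by raising its bias and compensating downstream. Likewise, $\mathbf 1\{t\ge0\}=(t/\delta+1)_+-(t/\delta)_+$ on a finite set when $\delta$ is small. Thus networks compose at additive cost, and a comparison or the extraction of one binary digit costs $O(1)$ parameters.

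Let $\mathcal D_j$ be the partition of $[0,1)^D$ into $N_j=2^{jD}$ half-open cubes of side $2^{-j}$. For a cube $Q$, let $t_Q:Q\to[0,1)^D$ be its rescaled local coordinates. We will twice use the identity

$$
\int_0^\infty\min\{\alpha,b^2/t^2\}^{2/3}\,dt=4b\,\alpha^{1/6}.
\tag{2}
$$

The following three lemmas are known.

**Lemma 1 (Siegel [11]).**

(a) For nonempty $A\subseteq\{1,\dots,P\}$, some network of size at most $C\sqrt{|A|\log(eP/|A|)}$ equals $\mathbf 1_A$ on $\{1,\dots,P\}$.

(b) A function on $[0,1]$ whose derivatives of orders $0,\dots,s$ are bounded by $B$ can be uniformly approximated within $C_sBW^{-2s}$ by a network of size $O(W)$.

**Lemma 2 (Growth function [12, 13]).** On $P\ge W^2$ points of $\mathbb R^d$, $d\le K$, scalar networks $g$ of size at most $W$ cut out at most $(eP/W^2)^{CW^2}$ sets $\{g>0\}$.

Indeed, each architecture has VC-dimension $O(W^2)$ by [12, 13]. One then applies Sauer's lemma and sums over the at most $e^{CW^2}$ architectures.

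**Lemma 3 (Dorronsoro [17]; see [18, Theorem 1.1]).** If $\phi$ is 1-Lipschitz, then every dyadic cube $R$ satisfies

$$
\sum_{Q\subseteq R\text{ dyadic}}\operatorname{side}(Q)^{-2}\inf_{g\text{ affine}}\int_Q|\phi-g|^2\le C\operatorname{vol}(R).
$$

## 4 Upper Bound on Fitting Error

In this section, we bound the fitting error by testing the residual at each scale separately. We begin with three lemmas.

For real $M\ge2$, call a budget $m$ *$M$-regular* if $\mathcal L_m-\mathcal L_{m+W}\le W/M$ for all integers $W\ge1$. At such a budget, every $(m,1/M)$-optimal $f$ satisfies

$$
\mathcal L(f)-\mathcal L(f')\le2W/M
\qquad\text{for all }W\ge1,\ f'\in\mathcal F_{m+W}.
\tag{3}
$$

**Lemma 4.** At most $M\log K$ budgets are not $M$-regular.

*Proof.* Take the least irregular budget $m_1$ and a violating $W_1$. Next take the least irregular $m_2\ge m_1+W_1$, and continue. The intervals $[m_i,m_i+W_i)$ are disjoint and cover all irregular budgets. Moreover,

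$$
\sum_iW_i/M\le\sum_i(\mathcal L_{m_i}-\mathcal L_{m_i+W_i})\le\log K.\qquad\square
$$

For the rest of the section, $f\in\mathcal F_m$ satisfies (3).

**Lemma 5.** Suppose a network of size $W\ge1$ computes, from $f(x)$, the indicator of a set $S$ of training inputs. Then for every label $y$,

$$
\big|\mathbb E[(q_x(y)-p_x(y))\mathbf 1_S]\big|\le C\sqrt{q_X(S)W/M}.
$$

*Proof.* Denote the expectation by $\zeta$. The function $t\mapsto\mathcal L(f+t\mathbf 1_Se_y)$ has derivative $-\zeta$ at zero and second derivative at most $q_X(S)/4$ everywhere. For nonempty $S$, some $t$ therefore lowers the loss by at least $2\zeta^2/q_X(S)$. The new network has size at most $m+W+C$, so (3) applies. $\square$

ReLU networks cannot compute softmax exactly, so we introduce other coordinates on the simplex. Let

$$
\psi(u)=\sum_{l\ge1}2^{-l}\min\{1,(u-l+1)_+\}.
$$

This maps $[0,\infty)$ bijectively onto $[0,1)$, with slope $2^{-\lceil u\rceil}\ge e^{-u}/2$.

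Fix labels $k,y$, and consider the inputs at which $k$ is the first index maximizing $f_k(x)$. For these inputs, define

$$
v(x)=\big(\psi(f_k(x)-f_i(x))\big)_{i\ne k}\in[0,1)^D.
$$

Each $e^{f_i-f_k}$ is a 2-Lipschitz function of $v_i$, so $p_x$ is a $C$-Lipschitz function of $v(x)$.

The first $j$ binary digits of $\psi(u)$ equal those of $\min\{\psi(u),1-2^{-j}\}$, which is the sum of the first $j$ terms. Hence the first $j$ digits of all coordinates of $v(x)$ can be computed from $f(x)$ with $O(j+1)$ parameters.

Restrict $q_X$ and $(q_x(y)-p_x(y))q_X$ to these inputs, and let $\mu$ and $\nu$ be their images under $v$. Then $|\nu|\le\mu$, and $\mu$ has mass at most one. Put

$$
\omega(Q)=|\nu(Q)|+\sum_{i=1}^D\Big|\int_Qt_{Q,i}\,d\nu\Big|.
$$

**Lemma 6.** For every nonempty $A\subseteq\mathcal D_j$,

$$
\sum_{Q\in A}\omega(Q)\le C\sqrt{\frac{\mu(\bigcup A)}M}
\left[\Big(|A|\log\frac{eN_j}{|A|}\Big)^{1/4}+\sqrt{j+1}\right].
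$$

*Proof.* On each $Q\in\mathcal D_j$ we have $t_{Q,i}=\sum_{l\ge1}2^{-l}\mathbf 1_{B_{i,l}}$, where $B_{i,l}$ is the set on which digit $j+l$ of $v_i$ is one. Let $B$ be one of these sets, or the whole cube with $l=0$. Split $A$ into $A^+$ and $A^-$ according to the sign of $\nu(Q\cap B)$.

A network can check the maximizing index $k$, extract $j+l$ digits, form the index of the cube, and test its membership in $A^\pm$ by Lemma 1(a). Since $a\log(eN_j/a)$ increases on $(0,N_j]$, the event $v(x)\in B\cap\bigcup A^\pm$ costs at most

$$
C\Big(\sqrt{|A|\log(eN_j/|A|)}+j+l+1\Big)
$$

parameters. Lemma 5, applied to both events, bounds $\sum_{Q\in A}|\nu(Q\cap B)|$. Summing over $i$ and $l$ with weights $2^{-l}$ proves the claim. $\square$

**Theorem 1 (Upper bound on fitting error).** Let $M,n\ge2$, and let $q$ have at most $n$ distinct inputs, in any dimension. For all but at most $M\log K$ budgets $m$, every $(m,1/M)$-optimal network satisfies

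$$
\operatorname{Fit}(f)\le C\,r_K(M,n).
$$

*Proof.* By Lemma 4, we may assume (3). After summing over $k$ and $y$, it suffices to bound $|\int\phi\,d\nu|$ for a $C$-Lipschitz function $\phi:[0,1)^D\to[0,1]$.

Let $\phi_Q$ be the projection of $\phi$ onto affine functions in $L^2(Q)$, with Lebesgue measure. For $Q\in\mathcal D_j$, equivalence of norms on affine functions gives $\sup_Q|\phi-\phi_Q|\le C2^{-j}$. Let $Q'$ be the parent of $Q$, with $\phi_{Q'}=0$ when $j=0$, and put

$$
\beta_Q=2^j\sup_Q|\phi_Q-\phi_{Q'}|\le C.
$$

An affine $g$ satisfies $|\int_Qg\,d\nu|\le2\omega(Q)\sup_Q|g|$. Telescoping therefore yields

$$
\Big|\int\phi\,d\nu\Big|\le2\sum_{j\ge0}T_j,
\qquad
T_j=2^{-j}\sum_{Q\in\mathcal D_j}\beta_Q\,\omega(Q).
$$

Trivially $T_j\le C2^{-j}$. At most $a_j=\min\{n,N_j\}$ cubes of $\mathcal D_j$ have positive mass, so Lemma 6 also gives

$$
T_j\le C2^{-j}M^{-1/2}\Big[\big(a_j\log(eN_j/a_j)\big)^{1/4}+\sqrt{j+1}\Big].
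\tag{4}
$$

Let $J$ be the least integer with $N_J\ge N$. For $j\ge J$, use the trivial bound if $N=M^2$ and (4) if $N=n$. In both cases,

$$
\sum_{j\ge J}T_j\le CM^{-1/2}\big(N^{1/4-1/D}+1\big)\le Cr_K(M,n).
$$

For the remaining levels, (4) gives $\sum_{j<J}T_j\le CM^{-1/2}\sum_{j<J}2^{j(D/4-1)}$. This proves the theorem unless $D=4$.

Now let $D=4$. For $1\le s\le4j$, let $\mathcal G_{j,s}$ consist of the $Q\in\mathcal D_j$ whose density $\mu(Q)/\operatorname{vol}(Q)$ lies in $(2^{s-1},2^s]$. Let $\mathcal G_{j,0}$ consist of those with density at most one. Put

$$
b_{j,s}^2=\sum_{Q\in\mathcal G_{j,s}}\beta_Q^2\operatorname{vol}(Q),
$$

with $b_{j,s}=0$ for $s>4j$.

Since $\phi_Q-\phi_{Q'}$ is the projection of $\phi-\phi_{Q'}$ on $Q$, we have $\beta_Q^2\operatorname{vol}(Q)\le C4^j\int_Q|\phi-\phi_{Q'}|^2$. Lemma 3 and $\beta_R\le C$ then give $\sum_{Q\subseteq R}\beta_Q^2\operatorname{vol}(Q)\le C\operatorname{vol}(R)$ for every dyadic $R$. The maximal cubes of density above $2^{s-1}$ are disjoint and have total volume at most $2^{1-s}$. Summing over them, or using the whole cube when $s=0$, we obtain

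$$
\sum_jb_{j,s}^2\le C2^{-s}.
\tag{5}
$$

The family $A_t=\{Q\in\mathcal G_{j,s}:\beta_Q>t\}$ has total volume $\alpha_t\le\min\{2^{1-s},b_{j,s}^2/t^2\}$ and $\mu$-mass at most $2^s\alpha_t$. We have $|A_t|=2^{4j}\alpha_t$, and $(\alpha\log(e/\alpha))^{1/4}\le C\alpha^{1/6}$ on $(0,1]$. Thus Lemma 6 gives

$$
\sum_{Q\in A_t}\omega(Q)\le CM^{-1/2}\big[2^j2^{s/2}\alpha_t^{2/3}+\sqrt{j+1}\big].
$$

Integrate over $0\le t\le C$ using (2), and sum over $s$:

$$
T_j\le CM^{-1/2}\Big[\sum_s2^{s/3}b_{j,s}+2^{-j}(j+1)^{3/2}\Big].
$$

By (5) and Cauchy–Schwarz, $\sum_{j<J}b_{j,s}\le C\sqrt J\,2^{-s/2}$. Hence $\sum_{j<J}T_j\le C\sqrt{J/M}$, and $J\le C\log N$. $\square$

For fixed $\delta\in(0,1)$ and large $M$, we may apply the theorem with $\delta M/K$ in place of $M$. This leaves at most $\delta M$ exceptional budgets and gives the bound $C\delta^{-1/2}r_K(M,n)$ at all others.

## 5 Lower Bound on Fitting Error

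This section shows that Theorem 1 cannot be improved. Half of the training set rewards each additional parameter by a fixed amount. The other half carries a residual that is never worth spending parameters on, but that a Lipschitz loss detects at every scale. Two lemmas construct this residual.

**Lemma 7.** Let $z_1,\dots,z_P\in\mathbb R^d$, $d\le K$, and let $\xi_i$ be independent uniform signs. With probability at least $1-1/(8P)$, the following holds for all $W\ge1$, all scalar networks $g$ of size at most $W$, and all monotone $H:\mathbb R\to\mathbb R$:

$$
\Big|\frac1P\sum_i\xi_iH(g(z_i))\Big|
\le C\min\Big\{1,\Big(\frac{W^2}P\Big)^{3/10}\Big\}
\Big(\frac1P\sum_iH(g(z_i))^2\Big)^{1/2}.
$$

*Proof.* For $W^2>P$, this is Cauchy–Schwarz. Otherwise, Lemma 2 gives at most $e^V$ sets $A=\{g>0\}$, where $V=CW^2\log(eP/W^2)\ge3\log(eP)$. By Hoeffding's inequality, all of them satisfy $|\sum_A\xi_i|\le2\sqrt{|A|V}$, except with probability $2e^{-V}$. These probabilities sum over $W\le\sqrt P$ to at most $1/(8P)$.

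Combining this bound with $|\sum_A\xi_i|\le|A|$ gives

$$
\frac1P\Big|\sum_A\xi_i\Big|
\le2\Big(\frac{|A|}P\Big)^{2/3}\Big(\frac VP\Big)^{1/3}
\le C\Big(\frac{|A|}P\Big)^{2/3}\Big(\frac{W^2}P\Big)^{3/10}.
$$

The sets $\{\pm H(g)>t\}$ are among the sets $A$. If $b$ is the root mean square of $H(g)$, their relative size is at most $\min\{1,b^2/t^2\}$. Integrating over $t>0$ and using (2) finishes the proof. $\square$

Let $\mathcal C_j=\mathcal D_{2j}$, which has $n_j=4^{jD}$ cubes. Let $Z_J$ be the grid of centres of the cubes in $\mathcal C_{J+1}$, and let $\mathbb E_J$ denote the average over $Z_J$.

**Lemma 8.** Let $\lambda_j\ge0$ and $\sum_{j\ge0}\lambda_j^2\le1$. There are functions $\rho_j:[0,1)^D\to[-3,3]$ and a $C$-Lipschitz $\phi$ with $|\phi|\le C$ such that, for all $0\le j\le J$:

(a) $\mathbb E_J[\rho_jg]=0$ for every affine $g$;

(b) $|\mathbb E_J[\rho_jH(g)]|\le C\min\{1,(W^2/n_j)^{3/10}\}\,(\mathbb E_J[H(g)^2])^{1/2}$ for $W,g,H$ as in Lemma 7;

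(c) $\mathbb E_J[\rho_j\phi]\ge c\lambda_j4^{-j}$.

*Proof.* Let $\chi$ take the values $-1,3,-3,1$ on the four quarters of $[0,1)$. Let $\theta$ interpolate the values $0,1,0,-1,0$ linearly at $0,\frac14,\frac12,\frac34,1$. Then

$$
\int_0^1\chi=\int_0^1t\chi(t)\,dt=\int_0^1\theta=0,
\qquad
\int_0^1\chi\theta=\tfrac12.
$$

Give each cube of each $\mathcal C_j$ an independent uniform sign $\xi_Q$. For $z\in Q\in\mathcal C_j$ and $t=t_Q(z)$, define

$$
\rho_j(z)=\xi_Q\chi(t_1),
\qquad
h_Q(z)=4^{-j}\xi_Q\,\theta(t_1)\prod_{i=2}^D\min\{t_i,1-t_i\}.
$$

Extended by zero, $h_Q$ is continuous. On each cube of $\mathcal C_{j+1}$, the function $\rho_j$ is constant and $h_Q$ is multi-affine, meaning affine in each variable separately. For a function that is multi-affine on every cube of $\mathcal C_{J+1}$, the grid average equals the integral. This gives (a).

It also gives, for $j\le J$ and $Q\in\mathcal C_i$,

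$$
\mathbb E_J[\rho_jh_Q]=\mathbf 1\{i=j\}\cdot\tfrac12\,4^{1-D}\,4^{-j}\operatorname{vol}(Q).
\tag{6}
$$

For $i<j$, use the two vanishing moments of $\chi$. For $j<i\le J$, use $\int\theta=0$. For $i>J$, the function $h_Q$ vanishes on $Z_J$ because $\theta(0)=\theta(\frac12)=0$.

For (b), apply Lemma 7 to the lower corners of the cubes of each $\mathcal C_j$. The total failure probability is at most $\sum_j1/(8n_j)\le1/6$. The grid $Z_J$ is a disjoint union of translates of this set of corners, and $\chi(t_1)$ is constant on each translate. Translating the input changes only the biases of $g$. Averaging over translates and using Cauchy–Schwarz gives (b).

For (c), let $S_j=\sum_{i<j}\lambda_i\sum_{Q\in\mathcal C_i}h_Q$, and fix a large constant $T$. Call $Q\in\mathcal C_j$ *active* if, for every $i\le j$, we have $|\nabla S_i|\le T$ inside the cube of $\mathcal C_i$ containing $Q$. Define

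$$
\phi=\sum_j\lambda_j\sum_{Q\in\mathcal C_j\text{ active}}h_Q.
$$

The series converges uniformly and $|\phi|\le C$. Off the cube boundaries, each partial sum locally equals $S_{i+1}$, where $i$ is the last of its levels at which the containing cube is active. Its gradient is therefore at most $T+C$, and $\phi$ is $(T+C)$-Lipschitz.

Within a cube of $\mathcal C_j$, the gradient $\nabla S_j$ varies by at most $\sum_{i<j}C4^{i-j}\le C$. So a point $z$ off the cube boundaries can lie in an inactive cube only if $\sup_j|\nabla S_j(z)|>T-C$. The increments of $\nabla S_j(z)$ are independent and centred, with total variance at most $C$. By Kolmogorov's maximal inequality, this event has probability at most $1/4$ when $T$ is large.

By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the union of all inactive cubes has volume at most $1/2$. Then (6) gives (c). Since $\frac12+\frac16<1$, some choice of signs has all three properties. $\square$

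**Theorem 2 (Lower bound on fitting error).** For all integers $M\ge M_0(K)$ and $n\ge4M$, there are a training set with at most $n$ distinct inputs in $\mathbb R^{M+K-1}$ and an admissible loss $\ell$ such that

$$
\operatorname{fit}(\ell,f)\ge c\,r_K(M,n)
$$

for every budget $2K-1\le m\le M$ and every $(m,c/M)$-optimal network $f$. If the right side is divided by $\log M$, the loss can be chosen independently of $M$ and $n$.

*Proof.* **The training set.** Let $J$ be the largest integer with $n_{J+1}\le N/2$, so that $n_J\asymp N$. Take $\rho_j$ and $\phi$ from Lemma 8, with $\lambda$ chosen below. For a small constant $a>0$, put

$$
\rho=aM^{-1/2}\sum_{j\le J}n_j^{1/4}\rho_j.
$$

Since $n_J\le M^2$, we have $|\rho|\le Ca$. Summing Lemma 8(b) as two geometric series, split at $n_j=W^2$, gives

$$
|\mathbb E_J[\rho H(g)]|\le Ca\sqrt{W/M}\,\big(\mathbb E_J[H(g)^2]\big)^{1/2}.
\tag{7}
$$

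The inputs are $(z,w)\in\mathbb R^D\times\mathbb R^M$. Let $\pi(z)=\operatorname{softmax}(z_1,\dots,z_D,0)$, whose entries are at least $1/(eK)$ on $[0,1)^D$. Half of the mass is uniform on the *grid points* $(z,0)$, $z\in Z_J$, with label distributions

$$
\pi(z)+\rho(z)(e_1-e_K)+\delta_z.
$$

For small $a$, the first two terms form a probability vector. The term $\delta_z$ rounds it to multiples of $1/M$. Its entries sum to zero and have absolute value at most $1/M$.

Choose $\tau_\pm$ so that $\pi_\pm=\operatorname{softmax}(\tau_\pm e_1)$ has first entry $(1\pm\frac12)/K$. These vectors are rational, and their average is the uniform distribution $\bar\pi$. The other half of the mass is uniform on the $M$ *pairs* of points $(0,\tau_\pm e_i)$, $1\le i\le M$, with label distributions $\pi_\pm$. There are $n_{J+1}+2M\le n$ inputs in total.

**Comparison with linear networks.** For $I\subseteq\{1,\dots,M\}$, the network

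$$
f^I(z,w)=(z_1,\dots,z_D,0)+e_1\sum_{i\in I}w_i
$$

has size $2K-1+|I|$. Its loss is $\mathcal L(f^\varnothing)-\kappa|I|/M$, where $\kappa=\frac14\sum_\pm D_{KL}(\pi_\pm\|\bar\pi)>0$.

Let $f$ be $(m,\eta)$-optimal with $\eta\le1/M$. Let $I$ index the coordinates $w_i$ with an outgoing edge in $f$, and let $D'$ count the coordinates $z_i$ with an outgoing edge. Let $W$ be the number of hidden units plus the number of edges leaving them. Then $m\ge K+W+|I|+D'$. Comparing $f$ with a network $f^{I^*}$ for which $|I^*|=m-2K+1$ gives

$$
\mathcal L(f)-\mathcal L(f^I)\le\eta-\frac{\kappa W}M+\frac{\kappa(D-D')}M.
\tag{8}
$$

Let $p^I_x$ be the prediction of $f^I$, and put $\Delta_x=D_{KL}(p_x^I\|p_x)$. Averaged over any pair, the loss difference between $f$ and $f^I$ equals the average of $\Delta_x$. For $i\in I$, this holds because $q_x=p^I_x$. For $i\notin I$, both networks are constant on the pair, whose average label distribution is $\bar\pi=p_x^I$.

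At a grid point, write $g=f-f^I$, $\gamma=g_1-g_K$ and $R=\max_kg_k-\min_kg_k$. The loss difference there is

$$
\Delta_x-\rho\gamma-\langle\delta_z,g\rangle,
\qquad
\Delta_x=\log\sum_k\pi_k(z)e^{g_k}-\langle\pi(z),g\rangle.
$$

We have $\Delta_x\ge c\min\{R^2,R\}$. For $R\le1$, this follows from Taylor's formula, since the entries of $\pi(z)$ are bounded below. For $R>1$, it follows by convexity along the ray through $g$.

Let $\bar\gamma$ be $\gamma$ clipped to $[-1,1]$. For large $M$, we conclude that

$$
\bar\gamma^2+|\gamma-\bar\gamma|\le C\Delta_x,
\qquad
|\langle\delta_z,g\rangle|\le KR/M\le\tfrac18\Delta_x+CM^{-2}.
$$

If $W\ge1$, then $\gamma$, as a function of $z$, is a scalar network of size at most $CW$. Apply (7) with $H$ the clipping function. For a sufficiently small constant $a$,

$$
\mathbb E_J[\rho\gamma]
\le Ca\sqrt{W/M}\,(\mathbb E_J\Delta_x)^{1/2}+Ca\,\mathbb E_J\Delta_x
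\le\tfrac38\mathbb E_J\Delta_x+\frac{\kappa W}M.
$$

If $W=0$, then $\gamma$ is affine, and the left side is zero by Lemma 8(a). In both cases,

$$
\mathcal L(f)-\mathcal L(f^I)\ge\tfrac12\mathbb E\Delta_x-\frac{\kappa W}M-CM^{-2}.
$$

Together with (8), this yields

$$
\tfrac12\mathbb E\Delta_x\le\eta+\kappa(D-D')/M+CM^{-2}.
\tag{9}
$$

Suppose some $z_k$ had no outgoing edge. Then $f$ would agree at the grid points $z$ and $z+e_k/2$ whenever $z_k<1/2$. These couples partition the grid, and $\|\pi(z)-\pi(z+e_k/2)\|_1\ge c$. Pinsker's inequality would give $\mathbb E\Delta_x\ge c$, contradicting (9) for large $M$. Hence $D'=D$, and (9) and Pinsker's inequality give

$$
\mathbb E\|p_x-p_x^I\|_1\le C(\sqrt\eta+1/M).
\tag{10}
$$

**The loss.** Set $\ell(p,y)=\frac12$ for $y\ne1$, and $\ell(\pi(z),1)=\frac12+c\phi(z)$. The inverse of $\pi$ is Lipschitz on $\pi([0,1)^D)$. For small $c$, a Lipschitz extension clipped to $[0,1]$ is therefore admissible.

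The pairs contribute zero to the fitting error of $f^I$, and Lemma 8(c) bounds the contribution of the grid from below. Also, $p\mapsto\langle q_x-p,\ell(p)\rangle$ is 3-Lipschitz. By (10),

$$
\operatorname{fit}(\ell,f)\ge\frac{c\Lambda}{\sqrt M}-C\sqrt\eta-\frac CM,
\qquad
\Lambda=\sum_{j\le J}\lambda_j4^{j(D/4-1)}.
$$

If $\Lambda\ge\frac12$, the last two terms are absorbed by taking $M$ large and $\eta=c'/M$ with $c'$ small.

For the first assertion, let $\lambda$ be the unit vector proportional to $(4^{j(D/4-1)})_{j\le J}$. Then

$$
\Lambda=\Big(\sum_{j\le J}4^{j(D/2-2)}\Big)^{1/2}\asymp\sqrt M\,r_K(M,n).
$$

For the second, take $\lambda_j=1/(2j+2)$ for all $j$. Now $\phi$ and $\ell$ do not depend on $M$ or $n$. The first and last terms of $\Lambda$ give $\Lambda\ge\max\{\frac12,\ c\sqrt M\,r_K(M,n)/\log M\}$. $\square$

## 6 Lower Bound in Fixed Input Dimension

Theorem 2 uses more input coordinates than the network can read. The next theorem shows that the deterioration with $K$ persists without this feature.

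**Theorem 3 (Lower bound in fixed dimension).** Let $K\ge7$ and $M\ge M_0(K)$. There are a training set in $\mathbb R^{K-2}$ and an admissible loss $\ell$ such that, for all but at most $M^{9/10}\log K$ budgets $m\le M$, every $(m,1/M)$-optimal network satisfies

$$
\operatorname{fit}(\ell,f)\ge cM^{-2/(K-2)}.
$$

*Proof.* Put $d=K-2$ and $h=1/\lceil(BM^2)^{1/d}\rceil$, where $B$ is a large constant. The inputs are uniform on the $h^{-d}\ge BM^2$ points

$$
z=\big(\log(1+k_1h),\dots,\log(1+k_dh)\big),\qquad k_i\in\{0,\dots,1/h-1\}.
$$

The distributions $\sigma_z=\operatorname{softmax}(z,0)$ on the first $K-1$ classes are rational. Their pairwise $\|\cdot\|_1$ distances are at least $2c_1h$ for a constant $c_1>0$.

Choose signs $\xi_z$ satisfying Lemma 7. Give class $K$ probability $\frac12+\frac14\xi_z$, and distribute the remaining probability according to $\sigma_z$.

Write $\operatorname{LSE}(t_1,\dots,t_k)=\log\sum_ie^{t_i}$. We have

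$$
\operatorname{LSE}(s,t)=\max\{s,t\}+\log(1+e^{-|s-t|}).
$$

Clip $|s-t|$ at $\log M$, rescale, and apply Lemma 1(b) with eleven derivatives. Iterating, we can compute the LSE of $K-1$ numbers within $C/M$ using $CM^{1/20}$ parameters.

Let $m\le M$ be $M^{9/10}$-regular, and let $f$ be $(m,1/M)$-optimal. Let $\tilde p_z$ be its prediction conditioned on the first $K-1$ classes, and put $u=f_K-\operatorname{LSE}(f_1,\dots,f_{K-1})$. By the chain rule, $\mathcal L(f)$ is the sum of a constant, a binary cross-entropy that is 1-Lipschitz in $u$, and

$$
\mathbb E\big[(1-q_z(K))D_{KL}(\sigma_z\|\tilde p_z)\big].
$$

Consider the logits $(z,\,0,\,u+\operatorname{LSE}(z,0))$, with both LSE terms approximated. They remove this last term and change $u$ by at most $C/M$, at a cost of $CM^{1/20}$ parameters. By (3), with $M^{9/10}$ in place of $M$, we get $\mathbb ED_{KL}(\sigma_z\|\tilde p_z)\le CM^{-17/20}$. Since $d\ge5$, Pinsker's inequality gives

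$$
\mathbb E\|\tilde p_z-\sigma_z\|_1\le CM^{-17/40}=o(h).
\tag{11}
$$

The function $\phi(\sigma)=\sum_z\xi_z(c_1h-\|\sigma-\sigma_z\|_1)_+$ is 1-Lipschitz, and $\phi(\sigma_z)=c_1h\xi_z$. Set $\ell(p,y)=\frac12$ for $y<K$, and

$$
\ell(p,K)=\tfrac12+c_2(1-p(K))\phi(\tilde p).
$$

The product is the degree-one homogeneous extension of a bounded Lipschitz function, so $\ell$ is admissible for small $c_2$. With $b=1-p_z(K)$, inequality (11) gives

$$
\operatorname{fit}(\ell,f)\ge c_1c_2h\,\mathbb E\big[b/4+\xi_z(b^2-b/2)\big]-o(h).
$$

Since $\frac14\mathbb E\log(1/b)\le\mathcal L(f)\le\log K+1$, Jensen's inequality gives $\mathbb Eb\ge(eK)^{-4}$. Both $b$ and $b^2$ are bounded, monotone, Lipschitz functions of $u$, and $u$ is within $C/M$ of a network of size at most $2M$. Lemma 7 therefore gives

$$
|\mathbb E[\xi_z(b^2-b/2)]|\le CB^{-3/10}+C/M.
$$

Taking $B$ and then $M$ large yields $\operatorname{fit}(\ell,f)\ge ch$. Lemma 4 bounds the number of excluded budgets. $\square$

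## 7 Application to Deep Learning

We now return to the two mechanisms that [1] connects directly with the fitting error.

### 7.1 Overparameterization

Define the fitting error left by optimal training as

$$
\Phi_q(m)=\lim_{\eta\downarrow0}\ \sup\{\operatorname{Fit}(f):f\text{ is }(m,\eta)\text{-optimal}\}.
$$

**Corollary 1 (Parameters needed for a given fitting error).** As $\varepsilon\to0$,

$$
\sup_q\#\{m:\Phi_q(m)>\varepsilon\}\asymp
\begin{cases}
\varepsilon^{-2},&K\le4,\\
\varepsilon^{-2}\log(1/\varepsilon),&K=5,\\
\varepsilon^{-(K-1)/2},&K\ge6.
\end{cases}
$$

Moreover, if $q$ has $n$ distinct inputs, then $\Phi_q(m)=0$ for all $m\ge Cn$.

*Proof.* For the first claim, choose $M$ so that $r_K(M,M^2)$ is a suitable constant multiple of $\varepsilon$. Apply Theorem 1, using $r_K(M,n)\le r_K(M,M^2)$, and Theorem 2 with $n=M^2$.

For the second, at most $n-1$ coordinates suffice to distinguish $n$ points. A generic linear combination of them is injective on these points, so piecewise linear interpolation realizes arbitrary logits with $O(n)$ parameters. An $(m,\eta)$-optimal network then has $\mathbb ED_{KL}(q_x\|p_x)\le\eta$, and hence $\operatorname{Fit}(f)\le\sqrt{2\eta}$. $\square$

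Thus the condition $n\ge4M$ in Theorem 2 is necessary up to its constant. For $K\ge6$, the worst-case fitting error at typical budgets has order $M^{-2/(K-1)}$ until $M\approx\sqrt n$. It then has order $n^{1/4-1/(K-1)}M^{-1/2}$ until $M\approx n$, after which it vanishes.

The normalization in [1] divides by $(\mathbb E\|\ell(p_x)\|_2^2)^{1/2}\le\sqrt K$. Our lower bounds therefore hold for the normalized fitting error as well.

### 7.2 Non-convex optimization

Theorem 2 covers all networks sufficiently close to the global optimum, so more accurate minimization of cross-entropy cannot improve the rate.

Conversely, the proof of Theorem 1 uses only (3). As in the regularized procedure of [7], this condition holds for every network that minimizes $\mathcal L(f)+\operatorname{size}(f)/M$ within $1/M$. For such a network, the fitting term in the expected-risk bound of [1] can be replaced by $Cr_K(M,n)$ for all admissible losses, with no exceptional cases.

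This can be far smaller than $\sqrt{\mathbb E[F+G]}$. On the training set of Theorem 2, a network of size at most $M/2$ is constant on at least half of the pairs. Hence $\mathbb E[F+G]=\mathbb E\|q_x-p_x\|_2^2\ge c$, although at most of these budgets the optimal networks have fitting error of order $r_K(M,n)$.

## 8 Conclusion

We have determined, up to constants depending on $K$, how fast added parameters reduce the worst-case fitting error of cross-entropy-optimal ReLU networks under Lipschitz losses. The rate is $M^{-1/2}$ for up to four classes, gains a factor $\sqrt{\log M}$ at five, and slows to $M^{-2/(K-1)}$ from six onward.

The upper bound allows unrestricted depth and real weights, and it makes no claim about what gradient descent finds. In fixed input dimension and for $K\ge7$, our bounds place the optimal exponent between $2/(K-1)$ and $2/(K-2)$. Its exact value there remains open.

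## References

[1] Qi, B.: Error bounds of supervised classification from information-theoretic perspective. arXiv:2406.04567 (2024)

[2] Gopalan, P., Hu, L., Kim, M.P., Reingold, O., Wieder, U.: Loss minimization through the lens of outcome indistinguishability. In: ITCS (2023)

[3] Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium. J. Comput. Syst. Sci. **74** (2008)

[4] Gopalan, P., Hu, L., Rothblum, G.N.: On computationally efficient multi-class calibration. In: COLT (2024)

[5] Błasiok, J., Gopalan, P., Hu, L., Nakkiran, P.: When does optimizing a proper loss yield calibration? In: NeurIPS (2023). arXiv:2305.18764

[6] Futami, F., Nitanda, A.: Uniform convergence of the smooth calibration error and its relationship with functional gradient. arXiv:2505.19396 (2025)

[7] Błasiok, J., Gopalan, P., Hu, L., Kalai, A.T., Nakkiran, P.: Loss minimization yields multicalibration for large neural networks. In: ITCS (2024). arXiv:2304.09424

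[8] Yarotsky, D.: Optimal approximation of continuous functions by very deep ReLU networks. In: COLT (2018). arXiv:1802.03620

[9] Hébert-Johnson, Ú., Kim, M.P., Reingold, O., Rothblum, G.N.: Multicalibration: Calibration for the (computationally-identifiable) masses. In: ICML (2018)

[10] Bartlett, P.L., Maiorov, V., Meir, R.: Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation **10** (1998)

[11] Siegel, J.W.: Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res. **24** (2023). Theorems 1 and 4 of arXiv:2211.14400

[12] Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning **18** (1995)

[13] Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. **20** (2019). arXiv:1703.02930

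[14] Dudley, R.M.: The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist. **40** (1969)

[15] Ajtai, M., Komlós, J., Tusnády, G.: On optimal matchings. Combinatorica **4** (1984)

[16] Talagrand, M.: Upper and Lower Bounds for Stochastic Processes, 2nd edn. Springer (2021)

[17] Dorronsoro, J.R.: A characterization of potential spaces. Proc. Amer. Math. Soc. **95** (1985)

[18] Orponen, T.: An integralgeometric approach to Dorronsoro estimates. arXiv:1811.01702 (2018)
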